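# The Limit of Local Improvement for a Bottleneck Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ terminals in the plane and a budget of $k$ Steiner points, the bottleneck Steiner tree problem asks for a connecting tree whose longest edge is as short as possible. Wang and Du obtained ratio 2 in $O((n+k)\log n)$ time by subdividing a minimum spanning tree. We ask how far this tree can be improved by fixing a bound on the edge length and exchanging a bounded number of bounded-size full components at a time. In every normed plane, the best ratio guaranteed in this way is exactly the largest possible minimum distance among three points of the unit disk. In the Euclidean plane this is $\sqrt3$. We also attain the Euclidean ratio $\sqrt3$ deterministically in $O((n+k)\log n)$ time, on a real RAM with the floor function. The constants involved are very large.

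**Key Words.** Bottleneck Steiner tree, Local search, Normed plane, Approximation algorithm.

## 1. Introduction

Fix a norm $\|\cdot\|$ on the plane and a set $P$ of $n\ge2$ *terminals*. A *Steiner tree* for $P$ may use additional vertices, its *Steiner points*. It is *full* if its leaves are exactly its terminals. Splitting a Steiner tree at its terminals gives its *full components*. Given $k$, let $OPT$ be the least possible length of the longest edge in a Steiner tree with at most $k$ Steiner points. In a wireless network, $OPT$ is the transmission range needed when $k$ relays can be bought.

Wang and Du [15] *steinerize* a minimum spanning tree, that is, they subdivide its edges. This gives ratio 2 in $O((n+k)\log n)$ time. The better Euclidean ratios $1.866+\varepsilon$ [16] and $\sqrt3+\varepsilon$ [8] come from a much slower global optimization over triples of terminals. It is natural to try instead to repair the steinerized tree a few pieces at a time. What ratio can such repairs guarantee?

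To make this precise, fix a *range* $r>0$ and an integer $h$. A *patch* is a full Steiner tree on a subset of $P$ with at most $h$ vertices, at least one Steiner point, and no edge longer than $r$. Steiner points may share a location with other vertices. Families of patches may contain repetitions, and unions of families keep them.

We complete a family $\mathcal A$ to a connected network on $P$ by adding steinerized edges between terminals, where an edge $xy$ takes $\lceil\|x-y\|/r\rceil-1$ Steiner points. Let $\operatorname{cost}(\mathcal A)$ be the least total number of Steiner points, including those of the patches. The empty family gives the steinerized minimum spanning tree. Any family of cost at most $k$ gives a feasible tree with no edge longer than $r$.

An *improvement* inserts and deletes at most $b$ patches in total, and either lowers the cost, or keeps the cost and lowers the number of patches. A family with no improvement is *$(h,b)$-locally optimal*. Finally, define
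$$\tau=\max_{\|u_1\|,\|u_2\|,\|u_3\|\le1}\ \min_{i\ne j}\|u_i-u_j\|.$$
Thus $\tau=\sqrt3$ in the Euclidean plane and $\tau=2$ in the rectilinear plane. We prove the following.

(a) For all $\rho<\tau$, $h\ge4$ and $b$, some instance has an $(h,b)$-locally optimal family of cost greater than $k$ at a range $r\ge\rho\cdot OPT$.

(b) There are constants $h$ and $b$ such that, at every range $r\ge\tau\cdot OPT$, every $(h,b)$-locally optimal family has cost at most $k$.

(c) In the Euclidean plane, ratio $\sqrt3$ is attained deterministically in $O((n+k)\log n)$ time on a real RAM with the floor function. The same holds for ratio $\tau$ in any normed plane, if distances take constant time and a noncrossing minimum spanning tree is supplied.

## 2. A Lower Bound

In this section we construct local optima that can be improved only by replacing all of their patches.

**THEOREM 1.** *Let $1\le r<\tau$, $k\ge2$, $h\ge4$ and $b\le2k-2$. There is an instance with budget $k$ and $OPT\le1$ that has an $(h,b)$-locally optimal family of cost $k+1$ at range $r$. This family can be reached from the empty family by insertions that each lower the cost.*

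**PROOF.** Let $u_1,u_2,u_3$ attain $\tau$. For $i\ne j$, take a linear functional $f$ of norm 1 with $f(u_i-u_j)=\|u_i-u_j\|$. Since $\tau>1$, we have $f(u_i)>0>f(u_j)$. Hence
$$\|su_i-tu_j\|\ge\tau\qquad\text{for all }s,t\ge1.\tag{1}$$
In particular, the three vectors have distinct directions.

Place *sites* $o_1,\dots,o_{2k-1}$ in a row. Draw a polygonal comb $G$ below the row, with one tooth ending at each site. Draw a polygonal arc $L_i$ from $o_i$ to $o_{i+1}$ for $1\le i\le2k-2$, and pendant arcs $L_0$ at $o_1$ and $L_{2k-1}$ at $o_{2k-1}$. These $2k+1$ *wires* are disjoint except at the sites. Bend them so that the three wires at each site leave it in the directions $u_1,u_2,u_3$, in some order.

Enlarge the drawing by a large factor and remove the initial segments $o_i+[0,1)u_j$. If the factor is large enough, two points on different wires are within distance $(k+2)r$ only if they lie on the straight parts at a common site. By (1), different wires are at distance at least $\tau>r$. Put terminals along each wire, including its ends and branch points, with consecutive terminals at distance at most 1.

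The *star* at $o_i$ joins one Steiner point $o_i$ to the three terminals $o_i+u_j$. The $k$ stars at the odd sites connect all wires, so $OPT\le1$. The empty family has cost $2k$. Inserting the $k-1$ stars at the even sites lowers the cost by one each time, and gives a family $\mathcal A$ of cost $k+1$.

Consider any family of cost at most $k+1$, with $a$ patches. Each patch has diameter at most $(k+2)r$. So it meets at most three wires, and if it meets three, they are the wires of one site. Each added edge between different wires takes a Steiner point. The cost is therefore at least $\max(a,\,2k-a)$.

It follows that $a\ge k-1$, so no family of the same cost as $\mathcal A$ has fewer patches. If the cost is at most $k$, then $a=k$, no edge between wires is added, and every patch meets three wires. To reach all of $L_0,\dots,L_{2k-1}$, these patches must be at the odd sites. Such a family differs from $\mathcal A$ in $2k-1>b$ patches. □

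## 3. Local Optima at Ratio $\tau$

In this section we prove the matching upper bound. The budget $k$ may not be exceeded, so an error of $\varepsilon k$ Steiner points is not affordable. We first find a solution that has one spare Steiner point for each of its patches. We then show that a local optimum loses at most one Steiner point per patch.

We use the following theorem of Du, Gao, Graham, Liu and Wan [7]: in every normed plane, every Steiner tree has at least $0.623$ times the length of a minimum spanning tree of its terminals. Note that $1/0.623<1.606$. The first lemma shows that $\tau$ is larger than this. Bounds of its kind are classical (see [6]), and we include a proof for completeness.

**LEMMA 2.** *In every normed plane, $\tau\ge(1+\sqrt5)/2>1.618$.*

**PROOF.** By continuity we may assume that the norm is strictly convex. Each unit vector $e_1$ then determines, continuously, unique unit vectors $e_2,e_3$ with $e_1+e_2+e_3=0$ and $\det(e_1,e_2)>0$. Put $f_1=e_2-e_3$, $f_2=e_3-e_1$ and $f_3=e_1-e_2$. Moving $e_1$ along the unit circle to the position of $e_2$ permutes the numbers $\|f_i\|$ cyclically. So at some position the two smallest have a common value $a$. The points $e_1,e_2,e_3$ then show that $\tau\ge a$.

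Put $t_i=1/\|f_i\|\ge1/2$. Take a functional $\phi$ of norm 1 with $\phi(-e_3)=1$. Then $\phi(e_1)$ and $\phi(e_2)$ are nonnegative and have sum 1, so
$$\|t_1f_1-t_2f_2\|\ge t_1+t_2+t_1\phi(e_2)+t_2\phi(e_1)\ge1+\max(t_1,t_2)=1+1/a.$$
The same holds for the other two pairs. Thus $\tau\ge\max(a,1+1/a)\ge(1+\sqrt5)/2$. □

Fix a minimum spanning tree $T_0$ of $P$ whose edges meet only at common endpoints. One is obtained by breaking ties by Euclidean length, since this gives a minimum spanning tree for a strictly convex norm as well. Call a range $r$ *admissible* if $r\ge1.61\,OPT$ and no edge of $T_0$ has length in $(r,\tau\cdot OPT]$. By Lemma 2, every $r\ge\tau\cdot OPT$ is admissible.

**LEMMA 3.** *There is an absolute constant $h$ such that, at every admissible range $r$, some family $\mathcal B$ of patches satisfies*
$$\operatorname{cost}(\mathcal B)+|\mathcal B|\le k.\tag{2}$$
*Moreover, its patches have no edge longer than $0.94r$.*

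**PROOF.** Scale so that $OPT=1$. Choose an optimal tree that is a minimum spanning tree of its own vertices, all distinct, and has no Steiner leaves. Its degrees are at most 8. Indeed, the unit vectors along the edges at a vertex have pairwise distances at least 1, and the unit circle has length at most 8.

Let $T$ be a full component with $j$ Steiner points. It suffices to connect its terminals by patches and steinerized edges so that the number of Steiner points plus the number of patches is at most $j$. This is trivial if $j=0$.

Suppose $j=1$. Among any three terminals of $T$, two are within distance $\tau$. By admissibility, the path of $T_0$ between those two has no edge longer than $r$. So edges that take no Steiner points connect the terminals of $T$ into at most two classes. One edge of length at most 2 joins these classes, and it takes at most one Steiner point.

Suppose $j\ge2$. Put $\gamma=1/500$ and $\eta=\gamma/32$. Choose $t_0$ with $\sum_{t=2}^{t_0}1/t>1/\eta$, and put $D=\lceil t_0/\eta\rceil$ and $h=D+8D(t_0+1)$.

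The *depth* of a vertex is its distance in $T$, counted in edges, from the nearest terminal. For some $t$ with $2\le t\le t_0$, the set $Z_1$ of vertices of depth $t$ has size at most $\eta j/t$, since otherwise there would be more than $j$ Steiner points. There is also a set $Z_2$ of at most $j/D$ Steiner points whose removal leaves components with fewer than $D$ Steiner points each. To find it, root $T$ and repeatedly remove a lowest vertex whose remaining subtree has at least $D$ Steiner points. Let $Z$ consist of $Z_1$ and the members of $Z_2$ of depth less than $t$. Then
$$t|Z|\le2\eta j\qquad\text{and}\qquad|Z|\le\eta j.$$

If $Z$ is empty, then all depths are less than $t$, so $Z_2$ is empty and $j<D$. Contract one edge between Steiner points to its midpoint. This gives one patch with $j-1$ Steiner points and edges of length at most $3/2<0.94r$.

Otherwise, split $T$ at the vertices of $Z$ into edge-disjoint *pieces*. This creates at most $8|Z|$ copies of vertices of $Z$, and at most $8|Z|$ pieces. For each $z\in Z$, fix a terminal within distance $t$. Extend each copy of $z$ to that terminal by a straight path of exactly $t$ equal edges. The extended pieces together connect the terminals of $T$. Each has at least two Steiner points, and in total they have at most $j+8t|Z|\le(1+16\eta)j$.

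Before extension, the inner vertices of a piece either all have depth less than $t$, or all have depth greater than $t$. We count a single edge as a piece of the first kind. Consider an extended piece with $p$ Steiner points and $\ell$ leaves.

A piece of the first kind has at most $h$ vertices. Its Steiner points induce a tree of degree at most 8. Choose an induced matching in this tree greedily. Each chosen edge excludes at most $1+14+98=113$ edges, so at least $(p-1)/113\ge\gamma p$ edges are chosen. Contract each to its midpoint. Every remaining edge has at most one moved endpoint, and so has length at most $3/2$. Prune the tree so that each terminal occurs once, and discard it if only one terminal remains. We get at most one patch, with at most $(1-\gamma)p$ Steiner points.

A piece of the second kind has length less than $p+\ell$. Replace it by a steinerized minimum spanning tree of its terminals. This takes at most $1.606(p+\ell)/1.61\le(1-\gamma)(p+\ell)$ Steiner points. Every leaf of such a piece comes from a copy of a vertex of $Z$, so these numbers $\ell$ have sum at most $8\eta j$.

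Altogether, the number of Steiner points plus the number of patches is at most
$$(1-\gamma)(1+24\eta)j+8\eta j\le j.\qquad\square$$

From now on $h$ is this constant and $d=h^2$. Constants in $O(\cdot)$ may depend on $h$ and on the norm.

Next we describe the saving made by a family. For $1\le i\le h$, a *cluster of level $i$* is a component of $T_0$ after all edges longer than $ir$ are deleted. Clusters of different levels count as different objects. Terminals in different clusters of one level are more than $r$ apart, and cluster edges have length at most $hr$. Hence:

$$\text{a disk of radius }O(r)\text{ meets }O(1)\text{ clusters.}\tag{3}$$

For a patch $C$, let $s(C)$ be its number of Steiner points. Let $N(C)$ be the set of clusters that contain a terminal of $C$. We say that $C$ *touches* these clusters. There are at most $d$ of them.

A family $\mathcal A$ defines a graph on the clusters: two clusters of the same level are adjacent if some patch of $\mathcal A$ touches both. Let $\operatorname{rk}(\mathcal A)$ be the rank of this graph, that is, the number of edges in a spanning forest. The *gain* of $\mathcal A$ is
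$$g(\mathcal A)=\operatorname{rk}(\mathcal A)-\sum_{C\in\mathcal A}s(C).$$
The gain is submodular, and $g(\mathcal A)\le d|\mathcal A|$. Call $\mathcal A$ *reduced* if deleting any one member lowers its gain.

**LEMMA 4.**

(i) *$\operatorname{cost}(\mathcal A)=\operatorname{cost}(\emptyset)-g(\mathcal A)$.*

(ii) *If at most $z$ clusters are touched by both $\mathcal A$ and $\mathcal A'$, then*
$$g(\mathcal A)+g(\mathcal A')-z\le g(\mathcal A\cup\mathcal A')\le g(\mathcal A)+g(\mathcal A').$$

(iii) *If $\mathcal A$ is reduced, then $|\mathcal A|\le g(\mathcal A)$, and every disk of radius $r$ meets $O(1)$ of its patches.*

**PROOF.** (i) Complete $\mathcal A$ by Kruskal's algorithm. The number of added edges that take at least $i$ Steiner points is one less than the number of components formed by the patches and the edges of length at most $ir$. For $i\le h$, the patches lower this number by the rank of level $i$ of their graph. For $i>h$, they do not change it. Sum over $i$.

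(ii) The union of the two graphs arises from their disjoint union, ignoring untouched clusters, by at most $z$ identifications of vertices. Each identification lowers the rank by 0 or 1.

(iii) By submodularity, every subfamily is reduced. So inserting the members one by one raises the gain by at least 1 each time. The patches that meet a disk of radius $r$ form a reduced family, whose rank is $O(1)$ by (3). □

We use planar divisions in the following form [10], [11]. For any sufficiently large $\lambda$, the edges of a connected planar graph with $v$ vertices can be partitioned, in linear time, into *regions* with $O(\lambda)$ vertices each. The *boundary* vertices, those in more than one region, number $O(v/\sqrt\lambda)$, even when counted once for each region containing them.

**LEMMA 5.** *For all $c$ and $\varepsilon>0$ there is a $b$ with the following property. Let $\mathcal F$ be a family such that every disk of radius $r$ meets at most $c$ of its patches. Then $\mathcal F$ can be partitioned into groups of at most $b$ patches so that*
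$$\sum_j z_j\le\varepsilon|\mathcal F|,$$
*where $z_j$ is the number of clusters touched both by group $j$ and by another group.*

**PROOF.** For each touched cluster $K$, let $F_K$ be the smallest subtree of $K$ containing all its terminals that belong to patches of $\mathcal F$. The union $F$ of these subtrees is a plane forest. Its leaves are terminals of patches, so it has at most $h|\mathcal F|$ branch vertices.

Take a square grid with cells of diameter $\Theta(r)$, in general position with respect to $F$ and the patches. A cell is *active* if it meets a patch or contains a branch vertex of $F$. There are $O(|\mathcal F|)$ active cells. Outside them, $F$ consists of disjoint arcs, each running between active cells.

Join two active cells if they share a side or are linked by such an arc. The resulting graph is planar. The active cells met by one patch form a connected set in it, and so do those met by one tree $F_K$. Each cell meets $O(1)$ patches and, by (3), $O(1)$ trees $F_K$. Add edges to make the graph connected, keeping it planar, and take a division with parameter $\lambda$.

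Each patch that meets a boundary cell forms a group by itself. There are $O(|\mathcal F|/\sqrt\lambda)$ such *boundary patches*, and each has $z_j\le d$. Every other patch meets only non-boundary cells of a single region. Group these patches by region, so that each group has size $O(\lambda)$.

Suppose that $K$ is counted in $z_j$, where $j$ is the group of a region. There are $O(|\mathcal F|/\sqrt\lambda)$ pairs $(K,j)$ for which $F_K$ meets a boundary cell of that region. For any other pair, all active cells met by $F_K$ are non-boundary cells of that region. Then $K$ determines $j$, and $K$ must be touched by a boundary patch. So these pairs also number $O(|\mathcal F|/\sqrt\lambda)$. A sufficiently large $\lambda$ completes the proof. □

We can now prove (b).

**THEOREM 6.** *For every normed plane there are constants $h$ and $b$ such that, at every range $r\ge\tau\cdot OPT$, every $(h,b)$-locally optimal family has cost at most $k$.*

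**PROOF.** A locally optimal family $\mathcal A$ is reduced. Let $\mathcal B$ satisfy (2). We may assume that $\mathcal B$ is reduced too, since a deletion that does not lower the gain preserves (2).

Suppose that $\operatorname{cost}(\mathcal A)>k$. Then
$$g(\mathcal A)<g(\mathcal B)-|\mathcal B|,\tag{4}$$
and so $|\mathcal A|\le g(\mathcal A)\le d|\mathcal B|$. By Lemma 4(iii), Lemma 5 applies to $\mathcal A\cup\mathcal B$. Use it with $\varepsilon=1/(2d+2)$, and let $b$ be the constant it provides. Then $2\sum_jz_j\le|\mathcal B|$.

Write group $j$ as $\mathcal A_j\cup\mathcal B_j$. Replacing $\mathcal A_j$ by $\mathcal B_j$ is not an improvement, so Lemma 4(ii) gives
$$g(\mathcal A)\ge g(\mathcal A\setminus\mathcal A_j)+g(\mathcal B_j)-z_j\ge g(\mathcal A)-g(\mathcal A_j)+g(\mathcal B_j)-z_j.$$
Thus $g(\mathcal B_j)\le g(\mathcal A_j)+z_j$. Using Lemma 4(ii) again,
$$g(\mathcal B)\le\sum_jg(\mathcal B_j)\le\sum_jg(\mathcal A_j)+\sum_jz_j\le g(\mathcal A)+2\sum_jz_j\le g(\mathcal A)+|\mathcal B|.$$
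This contradicts (4). □

## 4. A $\tau$-Approximation Algorithm

In this section we reach the same ratio without searching for improvements. The plan is to discard patches until their number is proportional to the best gain. Lemma 5 then splits the problem into parts of constant size.

Let $\beta$ be the length of the longest edge in the tree of Wang and Du. Then $OPT\le\beta\le2\,OPT$, by an argument that uses only the triangle inequality [15]. We consider ranges $r\in[\beta/2,2\beta]$.

Fix a square grid with cells of diameter $\beta/100$, and choose one representative terminal in each nonempty cell. A *candidate* is a patch whose terminals are representatives and whose Steiner points are centers of cells. There are $O(n)$ candidates, and every disk of radius $r$ meets $O(1)$ of them. Let $g^*$ be the largest gain of a family of candidates.

Suppose that $r$ is admissible, and let $\mathcal B$ be the family of Lemma 3. Move each of its terminals to the representative of its cell, and each Steiner point to the center of its cell. Edges grow by at most $0.04r$, and the touched clusters stay the same. After repeated terminals are pruned, we have a family of candidates with at least the same gain. Hence
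$$g^*\ge g(\mathcal B).\tag{5}$$

The next lemma limits the number of ways in which patches can touch given clusters.

**LEMMA 7.** *Let $U$ be any set of clusters. Only $O(|U|)$ nonempty subsets of $U$ are contained in $N(C)$ for some patch $C$.*

**PROOF.** Join two members of $U$ if some patch touches both. It suffices to show that this graph has $O(|U|)$ edges for every $U$. Then every induced subgraph has a vertex of bounded degree, so the graph has $O(|U|)$ cliques.

Two clusters are nested or disjoint, and there are at most $h|U|$ nested pairs. For each adjacent disjoint pair, choose a segment of length at most $hr$ that joins the two trees and meets them only at its ends. By (3), $O(1)$ clusters come within distance $hr$ of this segment.

Select each member of $U$ independently with probability $1/2$. A segment *survives* if, among the clusters within distance $hr$ of it, exactly its two end clusters are selected. This has probability bounded below by a positive constant. The end clusters of surviving segments are pairwise disjoint plane trees. A surviving segment meets no other surviving segment and no third selected cluster. So the surviving pairs form a planar graph, and there are at most $3|U|$ of them. Take expectations. □

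For a set $M$ of *marked* clusters, let $\operatorname{rk}_M(C)$ be the rank of the graph of $\{C\}$ after all marked clusters of each level are identified. The *trace* of $C$ is $N(C)\cap M$. The *type* of $C$ consists of its trace, the number $s(C)$, and the number of clusters that it touches on each level. The procedure for one range is shown in Figure 1, where the integer $q$ and the number $\varepsilon>0$ are constants chosen below.

> 1. List the candidates and set $M=\emptyset$.
> 2. Scan the candidates. Whenever $\operatorname{rk}_M(C)>s(C)$, add $N(C)$ to $M$. If $M$ stays empty, return the empty family.
> 3. Scan the candidates again. Keep $C$ unless, for some $Y\subseteq N(C)$, there are already $q^{|N(C)|-|Y|}$ kept candidates of the same type that touch all of $Y$.
> 4. Partition the kept candidates by Lemma 5, with parameter $\varepsilon$.
> 5. In each group, find a subfamily of largest gain by enumeration. Return the union of these subfamilies.

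**Fig. 1.** The procedure for a given range $r$.

If $M$ stays empty, no candidate has positive gain, so $g^*=0$ by Lemma 4(ii). The next lemma treats the other case.

**LEMMA 8.** *Suppose $M\ne\emptyset$. For a suitable constant $q$, Step 3 keeps $O(g^*)$ candidates, and some family of kept candidates has gain at least $(1-\frac1{2d})g^*$.*

**PROOF.** Each candidate that triggers marking in Step 2 adds at least 1 to the gain of the earlier such candidates, because those join only marked clusters. Hence $1\le|M|\le dg^*$. By Lemma 7 there are $O(|M|)$ types. The choice $Y=\emptyset$ shows that at most $q^d$ candidates of each type are kept. This proves the first claim.

Let $\mathcal S$ be a reduced family of candidates with gain $g^*$, so that $|\mathcal S|\le g^*$. After Step 2, every candidate satisfies $\operatorname{rk}_M(C)\le s(C)$. It follows that *the members of $\mathcal S$ have distinct traces*. Indeed, another member with the same trace as $C$ would already join the marked clusters of $C$ on each level. Then $C$ would add at most $s(C)$ to the rank of the other members, and $\mathcal S$ would not be reduced.

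For each $C\in\mathcal S$ there is a set $Y_C\subseteq N(C)$ such that exactly $q^{|N(C)|-|Y_C|}$ kept candidates of its type touch all of $Y_C$. If $C$ itself is kept, take $Y_C=N(C)$. Choose one of these candidates, $C'$, uniformly at random and independently for each $C$. Step 3 never lets a count exceed its threshold. Applying this to $Y_C\cup\{K\}$ gives
$$\Pr[K\in N(C')]\le1/q\qquad\text{for every }K\notin Y_C.\tag{6}$$

Let $\mathcal S'$ be the family of all $C'$, and put $W=\bigcup_CY_C$, so that $|W|\le dg^*$. A *collision* is a pair $(C,K)$ with $K\in N(C')\setminus Y_C$ such that $K$ lies in $W$ or is touched by another member of $\mathcal S'$. Let $X$ be the number of collisions.

Form an auxiliary graph from $\mathcal S$ by replacing, for each $C$, the clusters in $N(C)\setminus Y_C$ with new vertices private to $C$. The graph of $\mathcal S$ arises from it by identifying vertices, so its rank is at least $\operatorname{rk}(\mathcal S)$. Since $C$ and $C'$ have the same type, the graph of $\mathcal S'$ arises from it by at most $X$ identifications. Also $s(C')=s(C)$. Therefore
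$$g(\mathcal S')\ge g^*-X.$$

It remains to bound the expectation of $X$. Let $\delta(K)$ be the number of $C\in\mathcal S$ for which $K\in N(C')\setminus Y_C$ has positive probability. There is a constant $c$, independent of $q$, such that
$$\sum_{K\in U}\delta(K)\le c(|M|+|U|)\qquad\text{for every set }U\text{ of clusters}.\tag{7}$$
To see this, map each pair $(C,K)$ counted on the left to the set consisting of $K$ and the trace of $C$. This is a nonempty subset of $M\cup U$ touched by one patch. Traces are distinct, so each such set comes from at most $2d$ pairs. Now apply Lemma 7.

Let $H=\{K:\delta(K)>2c\}$. By (7), $|H|\le|M|$. By (6) and (7), the expected number of collisions with $K\in W\cup H$ is at most
$$c(2|M|+|W|)/q\le3cdg^*/q.$$
For the other collisions, condition on the choice of $C'$. It touches at most $d$ clusters outside $W\cup H$. Each of them is touched by another member of $\mathcal S'$ with probability at most $2c/q$. These collisions thus contribute at most $2cdg^*/q$.

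Hence $\mathrm E[X]\le5cdg^*/q$, and $q=\lceil10cd^2\rceil$ suffices. □

Randomness was used only in the analysis. We end the section with the proof of (c).

**THEOREM 9.** *On a real RAM with the floor function, the Euclidean bottleneck Steiner tree problem has a deterministic ratio-$\sqrt3$ approximation algorithm that runs in $O((n+k)\log n)$ time. In any fixed normed plane, ratio $\tau$ is attained within the same bound, provided that distances take constant time and $T_0$ is given.*

**PROOF.** By Lemma 8, a sufficiently small constant $\varepsilon$ ensures $\sum_jz_j\le g^*/(2d)$ in Step 4. By Lemma 4(ii), the gains found in Step 5 have sum at least $(1-\frac1{2d})g^*$, and the returned family $\mathcal A$ has gain at least $(1-\frac1d)g^*$. The latter bound also holds when $M$ is empty. If $r$ is admissible, then (5) gives
$$g(\mathcal A)\ge\Bigl(1-\frac1d\Bigr)g(\mathcal B)\ge g(\mathcal B)-|\mathcal B|.$$
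By (2), $\operatorname{cost}(\mathcal A)\le k$. We call a run with this outcome a *success*.

Let $R$ be the sorted list of those numbers in $[\beta/2,2\beta]$ that are edge lengths of $T_0$ or have the form $1.004^i\beta/2$ for an integer $i$. By Lemma 2, $R$ has a member in $[1.61\,OPT,\ \tau\cdot OPT]$. Let $r^*$ be its largest member not exceeding $\tau\cdot OPT$. Every range $r\ge r^*$ is admissible, so every member of $R$ from $r^*$ on gives a success.

Binary search, with $O(\log n)$ runs, finds a successful member of $R$ whose predecessor fails or does not exist. This member is at most $r^*$. We complete its family by Kruskal's algorithm on the edges of $T_0$, steinerize, and output a spanning tree of the result. This proves the ratio.

In the Euclidean plane, $T_0$ takes $O(n\log n)$ time. Given $T_0$, the value $\beta$ takes $O((n+k)\log n)$ time [15]. Once, in $O(n\log n)$ time, we sort the $O(n)$ cells within distance $2h\beta$ of a terminal and link neighboring cells.

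Each run of Figure 1 then takes $O(n)$ time. The clusters are found by traversing $T_0$, and Steps 1 and 2 take constant time per candidate. Step 3 uses $O(n)$ counters, indexed by pairs consisting of a type and a set $Y$, and these are allocated in advance by radix sorting. Step 4 uses the same grid, perturbed symbolically. Each edge of the forest $F$ crosses $O(1)$ cells, so the planar graph and its division take linear time. Step 5 takes constant time per group. Finally, the cost is computed from Lemma 4(i) by a graph search. □

## 5. Discussion

Wang and Du [15] proved that ratios below $\sqrt2$ are NP-hard in the Euclidean plane, and conjectured that $\sqrt3$ is the best ratio attainable in polynomial time. Theorems 1 and 6 show that their constant is exactly right for local improvement, and Theorem 9 attains it within the time bound of their ratio-2 algorithm. We do not settle the conjecture, since Theorem 1 says nothing about global methods. When the unit disk is a parallelogram or a regular hexagon, $\tau=2$, so local improvement does not lower the worst-case ratio at all. Our constants are far too large for practice. It would be useful to know the smallest $h$ and $b$ for which Theorem 6 holds.

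The closest earlier results are those of Wang and Li [16] and of Du, Wang and Xu [8]. Both use components with at most three terminals and find a spanning tree in a hypergraph of triples. The ratio $\sqrt3+\varepsilon$ in [8] is obtained by a randomized algorithm, whose running time is examined in [2]. Brazil, Ras and Thomas [2] improve the steinerized tree one Steiner point at a time, and show that their heuristic is never worse than that tree. Theorem 6 does not cover their heuristic. We know of no earlier ratio below 2 in near-linear time.

Several of our tools come from elsewhere. Measuring the gain of full components against a spanning tree goes back to Zelikovsky [17]. Decompositions into bounded components are studied by Borchers and Du [1] and, for the number of Steiner points, by Cohen and Nutov [5]. The analysis of local search by planar divisions is due to Chan and Har-Peled [3] and to Mustafa and Ray [14]. Lemma 7 uses the sampling method of Clarkson and Shor [4]. Step 3 is a counting form of sunflower reduction, as in Fafianie and Kratsch [9], and Lemma 8 is a lossy kernel in the spirit of [12].

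Together, these tools make the error proportional to the number of patches, and Lemma 3 pays for that error exactly. Below ratio $\tau$, a single Steiner point joining three terminals can be indispensable while leaving no Steiner point to spare. Choosing such points optimally is a matroid parity problem [13]. We leave open whether a Euclidean ratio below $\sqrt3$ is possible in near-linear time.
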